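# The Cost of Not Knowing the Decay Schedule in Probabilistic Policy Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic policy reuse follows a past policy with a probability that decays during each episode. Adaptive methods tune the initial value of this probability, but the shape of the decay is still set by hand. We ask what it costs to compete with every decreasing schedule, and whether a tuner should itself use only decreasing schedules. Let episodes have $T$ steps, and let the tuner's rate rise by a total of at most $B$ within an episode. For every fixed $B\ge0$, the optimal worst-case slowdown in finding the goal is $\exp\Theta\big(T^{1/3}(\log^{(\lfloor B\rfloor+1)}T)^{2/3}\big)$, where $\log^{(j)}$ is the $j$-fold iterated logarithm. Each whole unit of rise thus buys exactly one more iteration of the logarithm, although no competing schedule ever rises. A rise of $(1+o(1))\log^*T$ is necessary and sufficient to remove the logarithmic factor. For $B=0$ we also find the leading constant, which gives the asymptotic regret of the best Bayesian prior for online isotonic regression under logarithmic loss.

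## 1 Introduction

An agent that is rewarded only at a goal has little to learn from until it first gets there. A policy learned on a related task can shorten this search. In *probabilistic policy reuse* (PPR), due to Fernández and Veloso [1], the agent tosses a coin at each step to decide whether to follow the past policy. The bias of this coin, called the *transfer rate*, can be set in several ways:

- By hand, for instance as $0.95^t$ at step $t$.
- By tuning one number. The AdaTran wrapper of Chevaleyre and Pamponet [2] uses the rate $\varphi$ or $\varphi\times0.95^t$, and selects $\varphi$ before each episode with a bandit algorithm.
- By tuning the whole decay schedule, which is the case studied here.

The obvious extension of AdaTran would select a decreasing schedule before each episode. This raises a question: *to compete with the best decreasing schedule, is it enough to try decreasing schedules?* We show that it is not, and we determine how much is gained by letting the rate go up (Table 1).

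| Total rise $B$ allowed per episode | Order of the logarithm of the optimal slowdown |
|---|---|
| $0\le B<1$ | $T^{1/3}(\log T)^{2/3}$ |
| $1\le B<2$ | $T^{1/3}(\log\log T)^{2/3}$ |
| $2\le B<3$ | $T^{1/3}(\log\log\log T)^{2/3}$ |
| $\vdots$ | $\vdots$ |
| $B\ge\log^*T$ | $T^{1/3}$ |

**Table 1.** The cost of competing with all decreasing schedules.

The closest earlier work concerns sequential prediction. Our problem reduces to Shtarkov's problem of dominating a family of distributions [3], with the restriction that the dominating distribution be a mixture of allowed schedules. For constant rates, using mixtures costs nothing asymptotically [4]. Monotone rates were studied by Cesa-Bianchi and Lugosi [5], and later by Kotłowski, Koolen and Malek [6]. The latter obtain regret $O(T^{1/3}\log^{2/3}T)$, for squared and logarithmic loss, by mixing over a net of monotone sequences. For squared loss they also prove an $\Omega(T^{1/3})$ lower bound, and show that the uniform prior has linear regret.

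Our results show that, under logarithmic loss, no prior on monotone sequences avoids their factor $\log^{2/3}T$. To our knowledge, this lower bound, its sharp constant and the hierarchy of Table 1 are new. The hierarchy resembles the trade-off between rounds and communication for sparse set disjointness [7], although we use no result from that area.

After some preliminaries, Section 3 defines the slowdown and Section 4 reduces it to a question about coin tosses. Section 5 presents a tuner, and Section 6 proves that it is optimal. Section 7 computes the constant for $B=0$.

## 2 Preliminaries

A *task* consists of a Markov decision process with a starting distribution and a goal, a current policy $\pi$, and a past policy $\bar\pi$. Both policies may be randomized. An episode ends at the goal or after $T$ steps.

We study the episodes up to the first visit to the goal, and take $\pi$ to be fixed during that period. This holds, for example, for a Q-learner with zero initial values and a fixed exploration rule, when only the goal is rewarded.

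Logarithms are natural unless a base is shown. We set
$$L_0=T,\qquad L_{j+1}=\max(1,\log L_j),\qquad \log^*T=\min\{j:L_j=1\}.$$
We write $\mathrm{kl}(p,q)$ for the relative entropy between Bernoulli distributions, and recall that $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

## 3 Transfer Learners with Scheduled Transfer Rates

A *schedule* is a vector $\varphi\in[0,1]^T$. At step $t$, the agent follows $\bar\pi$ with probability $\varphi_t$ and $\pi$ otherwise, using independent coins. The *rise* of $\varphi$ is $\sum_{t<T}(\varphi_{t+1}-\varphi_t)_+$.

Let $\Phi_B$ be the set of schedules of rise at most $B$. Then $\Phi_0$ is the set of (weakly) decreasing schedules. It contains all those used in [1, 2].

**Definition 1.** *A $B$-tuner selects a schedule in $\Phi_B$ before each episode, possibly at random and using all earlier trajectories. For a given task, let $N$ be the first episode in which it reaches the goal. Let $p^*$ be the largest probability of reaching the goal in one episode with a schedule in $\Phi_0$. The slowdown of the tuner is the supremum of $p^*\,\mathbb E[N]$ over tasks with $p^*>0$. We write $S_T(B)$ for the infimum of the slowdown over all $B$-tuners.*

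The best decreasing schedule needs $1/p^*$ episodes on average. The slowdown is therefore the factor lost by not knowing that schedule.

## 4 Tuning the Schedule as a Prediction Problem

Draw the coins of an episode in advance as a word $x\in\{0,1\}^T$, where $x_t=1$ means following $\bar\pi$. Define
$$P_\varphi(x)=\prod_t\varphi_t^{x_t}(1-\varphi_t)^{1-x_t},\qquad P^*(x)=\max_{\varphi\in\Phi_0}P_\varphi(x).$$

**Lemma 2.**

*(a) If a random schedule $\varphi\in\Phi_B$ satisfies $\mathbb E[P_\varphi(x)]\ge P^*(x)/R$ for every $x$, then $S_T(B)\le R$.*

*(b) If a random word $X$ satisfies $\mathbb E[P_\varphi(X)/P^*(X)]\le1/R$ for every $\varphi\in\Phi_B$, then $S_T(B)\ge R/(13T)$. This holds even if tasks are required to be deterministic.*

*Proof.* (a) The success probability of a schedule is $\sum_xP_\varphi(x)g(x)$, where $g\ge0$ depends only on the task. With an independent draw of $\varphi$ in each episode, every episode succeeds with probability at least $p^*/R$.

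(b) We use the binary tree of [2, Lemma 5], with depth $T$, where $\bar\pi$ goes left and $\pi$ goes right. Placing the goal at the leaf $x$ gives $p^*=P^*(x)\ge2^{-T}$.

Consider a tuner of slowdown $c$. Taking $\varphi\equiv1/2$ shows that $R\le2^T$, so we may assume $c\le2^T$. Let $Q_n$ be the law of the word in episode $n$ when the tree has no goal. It is a mixture of laws $P_\varphi$ with $\varphi\in\Phi_B$.

With the goal at $x$, the tuner behaves in the same way until it succeeds. Markov's inequality and a union bound give $\sum_{n\le2c/P^*(x)}Q_n(x)\ge1/2$. Hence
$$\sum_{n\le2^{T+1}c}\frac{Q_n(x)}{nP^*(x)}\ge\frac1{4c}.$$
Averaging over $x=X$ yields $R\le4c\,(1+(2T+1)\log2)\le13cT$. ∎

The tuner in (a) also has a guarantee once learning has begun. In each episode, for any current policy and any nonnegative rewards, its expected return is at least $1/R$ times that of the best decreasing schedule.

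We will use a classical description of $P^*$ [8]. The maximum is attained at a schedule $\hat\varphi\in\Phi_0$ which, on each of its level sets, equals the mean of $x$ over that set. So if $p_t$ is obtained by applying one fixed rounding map to each $\hat\varphi_t$, then
$$\log\frac{P^*(x)}{P_p(x)}=\sum_t\mathrm{kl}(\hat\varphi_t,p_t).\tag{1}$$
This way of controlling rounding errors comes from [6], as does the construction behind the following baseline.

**Lemma 3.** *There is an absolute $c>0$ such that $\log S_T(B)\ge cT^{1/3}$ for all large $T$ and all $B$.*

*Proof.* Take $M=\lfloor T^{1/3}\rfloor$ blocks of $M^2$ steps. On block $i$, use either the rate $\frac34-\frac{i-1}{2M}$ or the rate $\frac34-\frac i{2M}$. Use the rate $\frac14$ on any remaining steps. All $2^M$ such schedules are decreasing.

By the Berry–Esseen theorem, the two laws on a block have total variation distance at least some absolute $c'>0$. Hence $R:=\sum_xP^*(x)\ge(1+c')^M$. Apply Lemma 2(b) to a word of law $P^*/R$. ∎

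## 5 SpikeTran: A Tuner Whose Rate Can Rise

A decreasing schedule is well approximated by a staircase with roughly $T^{1/3}$ steps. The expensive part is guessing the exact time of each step. SpikeTran guesses these times coarsely. It then corrects one step in each group, and amplifies that correction so that it stands in for the whole group. This is a form of Maurey's sparsification argument [9]. The amplified corrections are spikes of total height at most one, and the operation is repeated at up to $\lfloor B\rfloor$ scales.

Assume that $T$ is large, and put
$$J=\lfloor B\rfloor,\qquad L=L_{J+1},\qquad K=(T/L)^{1/3},\qquad I=\lceil\log_2T\rceil.$$
For $1\le i\le I$, let $\rho_i=2^{-i-1}$. The *bands* of index $i$ are $[\rho_i,2\rho_i]$ and $[1-2\rho_i,1-\rho_i]$. Divide each into $n_i$ equal steps, where $n_i$ is the power of two in $[K/i^2,2K/i^2)$. Note that $T^{1/4}\le n_i\le T$.

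Fix a band, drop the index $i$, and write $\delta=\rho/n$. Set $r_0=n$, and let $r_l$ be the largest power of two not exceeding $(\log_2r_{l-1})^2$. Stop when $l=J$ or $r_l=16$, and call the last index $g$. For $1\le l\le g$ we have $16\le r_l\le r_{l-1}/2$. Moreover,
$$\sum_{l=1}^gr_l\le\frac n4,\qquad\sum_{l=1}^gr_l^{-1/2}\le1,\qquad\log_2r_g\le10L.\tag{2}$$
The first two bounds are geometric sums. The third is immediate if $r_g=16$. Otherwise it follows from $\log_2r_l\le10L_{l+1}$, which holds by induction because $2\log_2(10L_l)\le10L_{l+1}$.

Put $w_l=(n/r_l)^2$. These are increasing powers of two, with $w_0=1$. A *code* for the band consists of:

- an origin $o\in\{0,\dots,T\}$;
- coarse times $c_1\le\dots\le c_n$ in $o+w_g\{0,\dots,\lfloor T/w_g\rfloor\}$;
- for each $1\le l\le g$ and each of the $n/r_l$ groups of $r_l$ consecutive indices, one index $k$ in the group and one time $v\in c_k+w_{l-1}\{0,\dots,w_g/w_{l-1}-1\}$.

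Let $\lfloor v\rfloor_l$ denote $v$ rounded down to $o+w_l\mathbb Z$. The *contribution* of the code is the staircase $\delta\sum_k\mathbf 1\{t\le c_k\}$, plus one *spike* $r_l\delta\,\mathbf 1\{\lfloor v\rfloor_l<t\le v\}$ for each scale $l$ and each group.

**Algorithm 1** SpikeTran

```
for each episode do
    draw a uniformly random code for each band, independently
    φ ← ρ_I + sum of the contributions, clipped to [0,1]
    run the episode with schedule φ
end for
```

The spikes of one band at one scale have total height $\rho$, and the widths of all bands sum to less than one. Clipping does not increase the rise. Thus the rise is at most $J$, and SpikeTran is a $B$-tuner.

**Proposition 4.** *There is an absolute $C$ such that $\log S_T(B)\le CT^{1/3}L_{\lfloor B\rfloor+1}^{2/3}$ for all $T$ and $B$.*

*Proof.* Bounded $T$ is covered by the constant schedule $1/2$. For large $T$, we show that there are $e^{O(KL)}$ combinations of codes, and that for each $x$ one of them gives $P_\varphi(x)\ge e^{-O(KL)}P^*(x)$. Since $KL=T^{1/3}L^{2/3}$, Lemma 2(a) then applies.

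*Counting codes.* In a band of index $i$, the number of sequences of coarse times is at most $\big(e(1+Tr_g^2/n^3)\big)^n$. As $T/n^3\le Li^6$, its logarithm is $O(n(L+\log i))$ by (2).

Each group at scale $l$ has at most $r_{l-1}^3$ choices of $(k,v)$, and $\log r_{l-1}\le\sqrt{2r_l}$. By (2), these choices add $O(n)$ to the logarithm. Summing over the bands, and including their origins, gives $O(KL+\log^2T)=O(KL)$.

*Rounding the rates.* Fix $x$. Round each $\hat\varphi_t$ towards $1/2$ to an endpoint of a step. This gives a decreasing schedule $p$.

If $\hat\varphi_t$ lies in a band of index $i$, then $\mathrm{kl}(\hat\varphi_t,p_t)\le2\rho_i/n_i^2=O(K^{-2})$. If it lies in no band, then $\mathrm{kl}(\hat\varphi_t,p_t)\le2\rho_I\le1/T$. By (1),
$$\log\big(P^*(x)/P_p(x)\big)=O(T/K^2)=O(KL).\tag{3}$$

*Choosing the codes.* The schedule $p$ equals $\rho_I$ plus one term $\delta\sum_{k=1}^n\mathbf 1\{t\le\tau_k\}$ for each band, with $0\le\tau_1\le\dots\le\tau_n\le T$. The intervals $(\tau_1,\tau_n]$ of different bands are disjoint, and on such an interval $p_t$ lies in the corresponding band.

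Fix a band. Take $o=\tau_1$ and $c_k=\lfloor\tau_k\rfloor_g$, and define
$$U_{kl}=\big(\lfloor\tau_k\rfloor_l,\lfloor\tau_k\rfloor_{l-1}\big]\subseteq(\tau_1,\tau_n].$$
This interval has length less than $w_l$. The band's term in $p$ equals
$$\delta\sum_k\mathbf 1\{t\le c_k\}+\delta\sum_{l=1}^g\sum_k\mathbf 1_{U_{kl}}(t).$$

Let $z_t=(x_t-p_t)/(p_t(1-p_t))$, so that $z$ is the gradient of the log-likelihood at $p$. In each group $G$ at scale $l$, choose the index $k^*$ that maximizes $\sum_{t\in U_{kl}}z_t$, and take $v=\lfloor\tau_{k^*}\rfloor_{l-1}$. The contribution of this code differs from the band's term by $\xi=\sum_{l,G}\xi_{l,G}$, where
$$\xi_{l,G}=r_l\delta\,\mathbf 1_{U_{k^*l}}-\delta\sum_{k\in G}\mathbf 1_{U_{kl}}.$$
The choice of $k^*$ ensures that $\langle z,\xi\rangle\ge0$, so nothing is lost to first order.

*The second-order loss.* We have $\|\xi_{l,G}\|_\infty\le r_l\delta$ and $\|\xi_{l,G}\|_1\le2r_l\delta w_l$. Hence $\|\xi_{l,G}\|_2^2\le2\rho^2$.

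For fixed $t$ and $l$, the indices $k$ with $t\in U_{kl}$ form an interval, since both ends of $U_{kl}$ are nondecreasing in $k$. If $G$ is contained in that interval or disjoint from it, then $\xi_{l,G}(t)=0$. So at most two groups contribute at each time and scale. Together with (2), this gives
$$\|\xi\|_\infty\le\sum_l2r_l\delta\le\frac\rho2,\qquad\|\xi\|_2\le\sum_l2\rho\sqrt{n/r_l}\le2\rho\sqrt n.$$

On the support of $\xi$, every value between $p_t$ and $p_t+\xi_t$ is therefore at distance at least $\rho/2$ from $\{0,1\}$. No clipping occurs, and the second derivative of the log-likelihood is at least $-4/\rho^2$. By Taylor's formula, the band lowers the log-likelihood by at most $2\|\xi\|_2^2/\rho^2\le8n$. These losses sum to $O(K)$ over the bands, and (3) completes the proof. ∎

## 6 Limits of Schedules with Bounded Rise

We now construct a random word whose likelihood rewards a schedule for falling near certain hidden times, at $j$ different resolutions. A schedule that knows these times collects all $j$ rewards with one unit of fall. We show that a schedule chosen without this knowledge must spend a separate unit of fall on each resolution, and one more to follow the overall trend. It then needs about $j$ units of rise.

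**Proposition 5.** *There is an absolute $C_0$ with the following property. Let $j\ge1$ be an integer, let $0\le B<j$, and put $\varepsilon=\min(1,j-B)/(20j^2)$. If $L_j\ge C_0\varepsilon^{-3}$, there is a random word $X$ such that*
$$\mathbb E\big[P_\varphi(X)/P^*(X)\big]\le\exp\big(-\varepsilon^4T^{1/3}L_j^{2/3}\big)\qquad\text{for all }\varphi\in\Phi_B.$$

*Proof.* Set
$$M=\lfloor T^{1/3}\rfloor,\quad m=3\Big\lfloor\frac T{3M}\Big\rfloor,\quad D=\varepsilon^2T^{1/3}L_j^{2/3},\quad h=\varepsilon D,$$
and let $w_l=\lceil T^{2/3}L_{l-1}^{-1/4}\rceil$ for $1\le l\le j$. Thus $w_1\le\dots\le w_j$.

The hypothesis gives $L_{l-1}=e^{L_l}$ for $l\le j$, and $T\ge e^{L_j}\ge\exp(C_0\varepsilon^{-3})$. For $C_0$ large enough, it follows that $M\ge T^{1/3}/2$, $Mm\ge T/2$, $D\ge L_j$, and
$$jh\le w_1,\qquad\frac{6w_l}{\varepsilon m}\le e^{-L_l/5},\qquad j2^M\le e^{D/2},\qquad\frac{5j}\varepsilon\le\varepsilon h.\tag{4}$$
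In particular, $w_j\le m/3$.

*The word.* For $1\le i\le M$, let the *window* $W_i$ be the set of times in $((i-1)m,im]$. Choose $\tau_i$ uniformly in its middle third, independently for each $i$. With $d=(1-2\varepsilon)/M$, define
$$p_t=1-\varepsilon-d\,\#\{i:\tau_i<t\},\qquad Z_t^*=h\sum_{i=1}^M\sum_{l=1}^j\Big(1-\frac{|t-\tau_i|}{w_l}\Big)_+.$$
The schedule $p$ is decreasing, with values in $[\varepsilon,1-\varepsilon]$. Also $Z_0^*=Z_T^*=0$, and $|Z_t^*-Z_{t-1}^*|\le1$ by (4).

Starting from $Z_0=0$, set $X_t=1$ if $Z_{t-1}<Z_t^*$ and $X_t=0$ otherwise, and put
$$Z_t=Z_{t-1}+\frac{X_t-p_t}{p_t(1-p_t)}.$$
Each increment has magnitude in $[1,1/\varepsilon]$, and is positive exactly when $Z_{t-1}<Z_t^*$. By induction, $|Z_t-Z_t^*|\le1/\varepsilon$ for all $t$.

*The likelihood ratio.* Fix $\varphi\in\Phi_B$, and write $\xi=\varphi-p$ and $E=\sum_t\xi_t^2$. The log-likelihood of one coin has second derivative at most $-1$. Since $P^*\ge P_p$,
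$$\log\frac{P_\varphi(X)}{P^*(X)}\le\sum_t(Z_t-Z_{t-1})\xi_t-\frac E2.$$
Sum by parts and replace $Z$ by $Z^*$. The total variation of $\xi$ is at most $2B+2$, so the error is at most $(2B+3)/\varepsilon\le\varepsilon h$. The schedule $p$ falls only at the times $\tau_i$, where $Z^*=jh$. We obtain
$$\log\frac{P_\varphi(X)}{P^*(X)}\le h\Big(\sum_{i,l}Y_{il}-j(1-2\varepsilon)+\varepsilon\Big)-\frac E2,\tag{5}$$
where
$$Y_{il}=\sum_t\Big(1-\frac{|t-\tau_i|}{w_l}\Big)_+(\varphi_t-\varphi_{t+1})=\frac1{w_l}\sum_{s=1}^{w_l}\big(\varphi_{\tau_i+1-s}-\varphi_{\tau_i+s}\big).$$

Let $F_i$ be the sum of the falls $(\varphi_t-\varphi_{t+1})_+$ over $t\in W_i$ with $t<T$. Let $F_{il}$ be the same sum restricted to $|t-\tau_i|<w_l$. Then
$$Y_{il}\le F_{il}\le F_i,\qquad\sum_iF_i\le B+1\le2j.$$
Since $2j^2h\le D/10$, the right side of (5) is always at most $D/5-E/2$.

*Few hidden times are located.* Define $A_l=\{i:F_{il}>\varepsilon F_i\}$ and $A_0=\emptyset$. These sets increase with $l$.

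For fixed $l$, the events $i\in A_l$ are independent. We have $\mathbb E[F_{il}]\le6w_lF_i/m$, so each event has probability at most $e^{-L_l/5}$, by Markov's inequality and (4). Hence
$$\Pr\big(|A_l|\ge5D/L_l\text{ for some }l\big)\le j2^Me^{-D}\le e^{-D/2}.$$
This event contributes at most $e^{-3D/10}$ to the expected likelihood ratio, and so does the event $E>D$. It remains to treat the case
$$E\le D,\qquad|A_l|<5D/L_l\quad(1\le l\le j).\tag{6}$$

*Each window pays off at only one resolution.* Split the pairs $(i,l)$ into three classes.

- Pairs with $i\notin A_l$ contribute at most $j\varepsilon\sum_iF_i\le2j^2\varepsilon$ to $\sum Y_{il}$.
- Pairs with $i\in A_l\setminus A_{l-1}$ contribute at most $\sum_{i\in A_j}F_i$.
- For pairs with $i\in A_{l-1}$, the second expression for $Y_{il}$ gives $Y_{il}\le d+\big(\frac2{w_l}\sum_{t\in W_i}\xi_t^2\big)^{1/2}$.

For each $l\ge2$, the Cauchy–Schwarz inequality and (6) bound the third class by
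$$\frac{|A_{l-1}|}M+\sqrt{\frac{2|A_{l-1}|E}{w_l}}\le14\varepsilon^2L_j^{2/3}L_{l-1}^{-3/8}\le\varepsilon,$$
where the last step uses $L_{l-1}\ge e^{L_j}$. Therefore
$$\sum_{i,l}Y_{il}\le\sum_{i\in A_j}F_i+(2j^2+j)\varepsilon.\tag{7}$$

*Almost one unit of fall is spent elsewhere.* The windows outside $A_j$ form at most $k:=6D/L_j$ runs of consecutive windows. We have $k\le\varepsilon M$. So $u=\lceil\varepsilon M/k\rceil$ satisfies $uk\le2\varepsilon M$.

Consider a run of $r\ge2u$ windows, on which $\sum\xi_t^2=E'$. There are a time $s$ in its first $u$ windows and a time $s'$ in its last $u$ windows with $|\xi_s|,|\xi_{s'}|\le\sqrt{E'/(um)}$. The total fall in the run is at least
$$\varphi_s-\varphi_{s'}\ge(r-2u)d-2\sqrt{E'/(um)}.$$
The last expression is also a lower bound on the fall when $r<2u$, since it is then negative. Summing over the runs gives
$$\sum_{i\notin A_j}F_i\ge(M-|A_j|-2uk)d-2\sqrt{\frac{kD}{um}}\ge(1-5\varepsilon)(1-2\varepsilon)-2\sqrt{72\varepsilon^5}\ge1-8\varepsilon.$$

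It follows that $\sum_{i\in A_j}F_i\le B+8\varepsilon$. By (7), the right side of (5) is at most
$$h\big(B-j+(2j^2+3j+9)\varepsilon\big)\le-6\varepsilon h.$$
The expected ratio is thus at most $2e^{-3D/10}+e^{-6\varepsilon h}\le e^{-\varepsilon h}$, which is the claim. ∎

Combining the two propositions gives our main result.

**Theorem 6.**

*(a) For every fixed $B\ge0$, as $T\to\infty$,*
$$\log S_T(B)=\Theta\Big(T^{1/3}L_{\lfloor B\rfloor+1}^{2/3}\Big).$$

*(b) If $B\ge\log^*T$, then $\log S_T(B)=\Theta(T^{1/3})$.*

*(c) If $B\le(1-\eta)\log^*T$ for a fixed $\eta>0$, then $T^{-1/3}\log S_T(B)\to\infty$.*

*Proof.* The upper bounds follow from Proposition 4. For the lower bound in (a), use Proposition 5 with $j=\lfloor B\rfloor+1$, and then Lemma 2(b). For (b), use Lemma 3.

For (c), use Proposition 5 with $j=\lfloor B\rfloor+2$, so that $\varepsilon=1/(20j^2)$. Here $L_j$ is at least an exponential tower of height $\eta\log^*T-O(1)$, which outgrows every power of $\log^*T$. The hypothesis therefore holds for large $T$, and $\varepsilon^4L_j^{2/3}\to\infty$. ∎

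## 7 The Exact Cost of Using Only Decreasing Schedules

For the direct extension of AdaTran, which has $B=0$, we can identify the leading constant.

**Theorem 7.** $\displaystyle\log S_T(0)=(1+o(1))\Big(\frac{\pi^2}{32}\,T\log^2T\Big)^{1/3}.$

*Proof.* Let $\theta(p)=\arcsin\sqrt p$ be the *angle* of a rate. Fix a small $a>0$, which will tend to zero after $T\to\infty$.

Uniformly for $\theta(p)\in[a/2,\pi/2-a/2]$, Taylor expansion gives
$$\mathrm{kl}(p,q)=(2+o(1))(\theta(p)-\theta(q))^2\quad\text{as }q-p\to0.\tag{8}$$
Also, if $q$ lies between $p$ and $1/2$, the bound of Section 2 gives $\mathrm{kl}(p,q)\le4(\theta(p)-\theta(q))^2$.

*Upper bound.* Put $K=\lceil(\pi^2T/(4\log T))^{1/3}\rceil$ and $\Delta=\pi/(2K)$. Fix $x$, and round the angles of $\hat\varphi$ as follows.

- Inside $[a,\pi/2-a]$, round to the nearest point of a shifted grid of spacing $\Delta$, to which the two endpoints are added.
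- Outside it, round towards $\pi/4$ on a grid of spacing $\Delta/10$, with the same endpoints added.

Averaged over the $K$ shifts that are multiples of $\Delta/K$, the squared error in the first case is at most $(1+o(1))\Delta^2/12$. By (1), some shift loses at most $(1+o(1))T\Delta^2/6$ in log-likelihood.

Next, cut time into blocks of length $\ell=\lceil T^{1/3}\rceil$. On each block, replace the rates by the number closest to $1/2$ between their minimum and maximum. The schedule remains decreasing. Moving a rate towards $1/2$ by $y$ loses at most $2y$, so this step loses at most $2\ell$ in total.

For each shift, the result is a decreasing sequence of $\lceil T/\ell\rceil$ values from a set of size $(1+O(a))K$. The logarithm of the number of possible results is at most $(1+O(a)+o(1))\frac K3\log T$. Apply Lemma 2(a) to the uniform distribution on them. The upper bound follows from
$$\frac{\pi^2T}{24K^2}+\frac K3\log T\sim\Big(\frac{\pi^2}{32}T\log^2T\Big)^{1/3}.$$

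*Lower bound.* We construct a word for Lemma 2(b). Appending zeros does not decrease $P^*$ and does not increase $P_\varphi$. We may therefore assume $T=3M^3$ for an integer $M$. Below, $c>0$ denotes constants depending only on $a$.

Take $M$ windows $W_i$ of length $m=3M^2$, with independent times $\tau_i$ uniform in their middle thirds. Put $\tau_0=0$, $\tau_{M+1}=T$, $b=\pi/2-2a$, and $\alpha_t=\pi/2-a-bt/T$. For $0\le i\le M$, fill the block $(\tau_i,\tau_{i+1}]$ of $X$ with zeros followed by $\lfloor(\tau_{i+1}-\tau_i)\sin^2\alpha_{im}\rfloor$ ones.

Let $p_t$ be the proportion of ones in the block containing $t$. Blocks have length at least $M^2$. So for large $M$, the schedule $p$ is decreasing and $\theta(p_t)=\alpha_t+O(1/M)$.

The sums $G_t=\sum_{s\le t}(p_s-X_s)$ are nonnegative and vanish at the ends of blocks. On each *interior* window $W_i$, meaning $1<i<M$, they satisfy $G_t\ge c|t-\tau_i|$.

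Fix $\varphi\in\Phi_0$. By continuity, we may assume that its values lie in $(0,1)$. Put $u_t=\log(\varphi_t/(1-\varphi_t))$. Summation by parts gives
$$\log\frac{P^*(X)}{P_\varphi(X)}\ge\log\frac{P_p(X)}{P_\varphi(X)}=\sum_t\mathrm{kl}(p_t,\varphi_t)+\sum_{t<T}G_t(u_t-u_{t+1}).\tag{9}$$
All terms on the right are nonnegative.

Call an interior window *steep* if $\sum_{t\in W_i}(u_t-u_{t+1})\ge\delta:=1/(M\log T)$. For a steep window, Jensen's inequality gives
$$\mathbb E\exp\Big(-c\sum_{t\in W_i}|t-\tau_i|(u_t-u_{t+1})\Big)\le\max_t\mathbb E\,e^{-c\delta|t-\tau_i|}\le\frac{1+2/(c\delta)}{M^2}=T^{-1/3+o(1)}.$$
If there are $k$ steep windows, independence shows that the second sum in (9) contributes a factor at most $T^{-k(1/3-o(1))}$ to the expected ratio. This suffices when $k\ge M/\log^{1/4}T$. We may thus assume $k=o(M)$, and it remains to bound the first sum uniformly in the $\tau_i$.

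Suppose that $|\theta(\varphi_t)-\alpha_t|>1/\log T$ at some time in an interior window. By monotonicity, an error of at least half this size persists throughout an adjacent window. The first sum in (9) is then at least $T^{2/3-o(1)}$, which suffices. We may therefore assume that (8) applies on all interior windows.

The non-steep interior windows form at most $k+1$ runs, of total length $(1-o(1))T$. On a run of length $n$, the angle $\theta(\varphi_t)$ varies by at most $\delta n/m=o(n/T)$, whereas $\alpha_t$ has slope $-b/T$. The sum of their squared differences on the run is thus at least $(1-o(1))b^2n^3/(12T^2)$. By convexity, the total over the runs is at least $(1-o(1))b^2T/(12(k+1)^2)$.

Replacing $\alpha_t$ by $\theta(p_t)$ changes the corresponding Euclidean norm by $O(\sqrt T/M)$, which is negligible because $k=o(M)$. By (8) and (9),
$$-\log\mathbb E\frac{P_\varphi(X)}{P^*(X)}\ge(1-o(1))\Big(\frac{b^2T}{6(k+1)^2}+\frac k3\log T\Big)\ge\Big(\frac12-o(1)\Big)\big(b^2T\log^2T\big)^{1/3},$$
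uniformly in $\varphi$. Apply Lemma 2(b) and let $a\to0$. ∎

A Bayesian forecaster with prior $\mu$ has logarithmic-loss regret $\log\big(P^*(x)/\int P_\varphi(x)\,d\mu(\varphi)\big)$ on the labels $x$. Our upper bounds construct priors, and our random words bound every prior. This gives the following consequence for online isotonic regression.

**Corollary 8.** *Theorems 6 and 7 remain true when $\log S_T(B)$ is replaced by the smallest worst-case regret of a Bayesian forecaster whose prior is supported on $\Phi_B$. In particular, no prior on monotone sequences removes the factor $\log^{2/3}T$ from the logarithmic-loss bound of [6].*

## 8 Conclusion

We have determined the cost of competing with all decay schedules in policy reuse. A tuner restricted to decreasing schedules is suboptimal, and the order of the exponent improves exactly when its allowed rise reaches the next integer.

These are worst-case asymptotic statements about a ratio of search times. The lower bounds use tasks on which even the best decreasing schedule rarely succeeds, so they do not predict performance on a particular maze. The leading constants for $B>0$ are not determined here.
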